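# Secret-Key Agreement with Two-Sided State Information and No Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret-key agreement over a state-dependent wiretap channel with no public channel. The sender knows the i.i.d. state noncausally, and the receiver has its own observation of it.

Our main result concerns a continuous state in $\mathbb R^d$ that the receiver sees in Gaussian noise of variance $\sigma^2\to0$. Under regularity conditions that allow general fading, the capacity is $d\log(1/\sigma)+O(1)$, with single-letter bounds on the constant term. The bounds coincide, giving the capacity up to $o(1)$, in three cases: when the eavesdropper observes the input, when the receiver is more capable in every state, and for multi-antenna Gaussian dirty-paper channels, even with a stronger eavesdropper.

For linear Gaussian models with nonsingular noise and two-sided state information of any accuracy, we determine the capacity to within three bits per dimension of the receiver's observation, at every power.

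For finite channels whose state is known exactly at both ends, we show that the capacity formula of Khisti, Diggavi and Wornell is not correct in general. The capacity is its concave envelope, and causal state knowledge can be strictly worse than noncausal knowledge.

## I. Introduction

Two terminals with correlated observations can distill a secret key by talking over a public channel [2], [3]. In wireless systems the observations are usually measurements of the channel between the terminals [4], and the messages that reconcile them must cross that same channel. The input therefore has competing jobs. It must carry the reconciliation data, it may carry secret bits of its own, and it should not reveal the state from which the key is made.

Khisti, Diggavi and Wornell [1] formulated key agreement over a wiretap channel whose state is known noncausally to the sender. They gave general bounds and a half-bit approximation for a degraded scalar dirty-paper channel with signal-to-noise ratio at least one. They also stated a capacity formula for symmetric channel state information (CSI), where the receiver knows the state too. They noted that this capacity is infinite for Gaussian interference, and they left two-sided CSI open. For continuous states the two-sided problem is the meaningful one, because the mismatch between the two observations is what limits the key.

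We solve this problem, up to a vanishing term, for accurate receiver estimates and three classes of channels (Theorems 1 and 2). The answer is a sum of four terms: the information in the estimate, a wiretap rate, a penalty for revealing the state, and a penalty for reconciling at a finite rate. For other continuous channels we bound the constant term but do not determine it. We then treat linear Gaussian models with estimates of any accuracy, to within a constant per receive dimension (Theorem 3). Finally, we correct the symmetric-CSI theorem of [1] (Theorem 4 and Proposition 2).

The closest exact results concern correlated sources that are independent of the channel [5], [6]. There the input has no reason to adapt to the state. Our reconciliation penalty is the high-resolution form of the rate-limited Gaussian key capacity of Watanabe and Oohama [7], whose converse also uses the entropy power inequality. Khisti [8] gives achievable rates without public discussion for a two-way reciprocal fading model.

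The best general lower bound is the superposition bound of Bunin et al. [9], which builds on [10]. We use their code. What is new is the choice of auxiliary variables and the converses. El-Halabi et al. [11] solved a linear deterministic model and obtained half-bit results for the degraded scalar Gaussian channel. Hypercontractivity, which we use for Theorem 3, was applied to key generation from sources in [12].

For symmetric CSI, the expression in Theorem 4 already occurs in an upper bound of Chia and El Gamal on secret-message rates [13, Thm. 2]; see also [14]. Without secrecy, causal and noncausal CSI are equivalent in a wide class of networks whose receivers know the state [15]. Our counterexample uses the gap between causal and noncausal source coding studied by Neuhoff and Gilbert [16].

## II. Problem Statement

### A. Channel Model

The state $S$ is i.i.d., and the sender knows $S^n$ in advance. A memoryless channel $p(y,z|x,s)$ delivers $Y$ to the receiver and $Z$ to the eavesdropper. Any CSI held by the eavesdropper is part of $Z$. We write $\bar Y$ for the receiver's whole observation, including its CSI.

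Inputs satisfy $\frac1n\sum_i E\,c(X_i)\le P$, where $P>0$, $c\ge0$, and some input letter has zero cost. Alphabets are standard Borel and logarithms are natural. Let

$$C_0=\sup_{p(x|s):\,E\,c(X)\le P} I(X;Y|S).$$

### B. Secret-Key Capacity

From $S^n$ and private randomness, the sender produces $X^n$ and a key $\kappa$ in a set of size $e^{O(n)}$. The receiver computes $\hat\kappa$ from $\bar Y^n$. A rate $R$ is achievable if, for some $\varepsilon_n\to0$,

$$\Pr(\kappa\ne\hat\kappa)\le\varepsilon_n,\qquad H(\kappa)\ge n(R-\varepsilon_n),\qquad I(\kappa;Z^n)\le n\varepsilon_n .$$

By Fano's inequality we may enlarge $\varepsilon_n$ so that also $H(\kappa|\bar Y^n)\le n\varepsilon_n$. The capacity $C$ is the supremum of the achievable rates. It depends only on the two marginal channels.

### C. Accurate Receiver CSI

In Theorems 1 and 2 the state lies in $\mathbb R^d$, and

$$\bar Y=(Y,S_\sigma),\qquad S_\sigma=S+\sigma N,$$

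where $N\sim\mathcal N(0,I_d)$ is independent of everything else. The state law and the channel are fixed, and $C(\sigma)$ denotes the capacity. We assume the following.

- **(A1)** $S$ has a density, a finite second moment and finite differential entropy $h(S)$.
- **(A2)** $0<C_0<\infty$.
- **(A3)** The channels to $Y$ and to $Z$ are continuous in the state, in the sense defined next.

Take any jointly distributed $(\Theta_1,\Theta_2,X,S,S')$ with $|S-S'|\le\delta$ and $E\,c(X)\le P$. Let $O$ and $O'$ be the outputs of a channel for the inputs $(X,S)$ and $(X,S')$. The channel is *continuous* if there is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that always

$$I(\Theta_1;O|\Theta_2)\le I(\Theta_1;O'|\Theta_2)+\omega(\delta).\tag{1}$$

**Proposition 1.** *The following channels are continuous.*

1. *The output alphabet is finite, and $p(o|x,s)$ is uniformly continuous in $s$, uniformly over $x$.*
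2. *$O=A(s)x+b(s)+N_0$, where $N_0$ is a standard Gaussian vector, $A$ and $b$ are uniformly continuous, and $c(x)=|x|^2$.*
3. *$O=(O_1,O_2)$ with conditionally independent components, where the channel to $O_1$ does not depend on $s$ and the channel to $O_2$ is continuous. In particular, $O_1=X$ is allowed.*

## III. Main Results

### A. Capacity Bounds

Call a joint law of $(S,U,V,X)$ *admissible* if:

- $S$ has the given law and $E\,c(X)\le P$;
- $V$ is a function of $U$, and $U\to(X,S)\to(Y,Z)$ is a Markov chain;
- $I(U,X;S)<\infty$.

For such a law put

$$\Phi=I(U;Y|S,V)-I(U;Z|S,V)-I(S;V,Z).\tag{2}$$

Note that $-\infty\le\Phi\le I(X;Y|S)$. Define

$$L(\sigma)=h(S)-\frac d2\log(2\pi e\sigma^2),\qquad \gamma(r)=\frac d2\log\left(1-e^{-2r/d}\right).$$

The function $\gamma$ is negative, increasing and concave, with $\gamma(0)=-\infty$. With suprema over admissible laws, let

$$\Gamma^-=\sup\big[\Phi+\gamma(I(U;Y|S))\big],\qquad \Gamma^+=\sup\big[\Phi+\gamma(I(X;Y|S))\big].$$

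**Theorem 1.** *Under (A1)–(A3), both $\Gamma^-$ and $\Gamma^+$ are finite, and as $\sigma\to0$,*

$$L(\sigma)+\Gamma^--o(1)\;\le\; C(\sigma)\;\le\; L(\sigma)+\Gamma^++o(1).$$

Here $L(\sigma)=I(S;S_\sigma)+o(1)$ is the key rate that the estimates would yield with free discussion and no eavesdropper observation. The first two terms of (2) form a wiretap rate, and the third is the information revealed about the state. The term $\gamma(r)$ is the price of reconciling at rate $r$. It acts as if $\sigma^2$ were divided by $1-e^{-2r/d}$.

The two bounds differ only in the argument of $\gamma$. They meet whenever nothing is lost by letting the receiver decode the whole input.

### B. Cases of Equality

**Theorem 2.** *Assume (A1)–(A3). In each of the following cases $\Gamma^-=\Gamma^+=\Gamma$, so that*

$$C(\sigma)=h(S)-\frac d2\log(2\pi e\sigma^2)+\Gamma+o(1).$$

*(a) The eavesdropper observes the input, that is, $X$ is a function of $Z$. Then*

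$$\Gamma=\sup_{p(x|s):\,E\,c(X)\le P}\big[\gamma(I(X;Y|S))-I(S;Z)\big].\tag{3}$$

*(b) In every state, $I(X;Z)\le I(X;Y)$ for every input law. Then $\Gamma$ is the supremum that defines $\Gamma^-$, restricted to $U=(V,X)$.*

*(c) $S\sim\mathcal N(0,Q)$ with $Q\succ0$, $c(x)=|x|^2$, and*

$$Y=A_rX+B_rS+N_r,\qquad Z=A_eX+B_eS+N_e,\tag{4}$$

*with standard Gaussian noises, $A_r\ne0$, and otherwise arbitrary matrices. Then*

$$\begin{aligned}\Gamma=\max\Big[\;&\frac12\log\frac{\det(I+A_rK_1A_r^T)}{\det(I+A_eK_1A_e^T)}-\frac12\log\frac{\det(I+A_eKA_e^T+DQD^T)}{\det(I+A_eKA_e^T)}\\&+\gamma\Big(\frac12\log\det(I+A_rKA_r^T)\Big)\Big],\end{aligned}\tag{5}$$

*where $D=A_eF+B_e$. The maximum is over matrices $F$ and $0\preceq K_1\preceq K$ with $\operatorname{tr}(K+FQF^T)\le P$.*

Case (a) is the conservative model of key generation from fading, in which everything transmitted is overheard without noise. It includes $Y=SX+N_r$ with $Z=X$. Adapting the input to the fading raises the reconciliation rate but gives away $I(S;X)$. The best compromise is the solution of the concave maximization (3).

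Case (c) requires no ordering of the two channels. In the optimal scheme, the unprotected layer is dirty-paper coded [17] for the *eavesdropper*, so that this layer tells it nothing more about the state.

For example, the Gaussian channel of [1] has $Y=X+S+N_r$ and $Z=X+S+\sqrt{1+\Delta}\,N_e$ with $\Delta\ge0$. Putting $F=-a$ and $K_1=K=P-a^2Q$ in (5) gives

$$C(\sigma)=\frac12\log\left(\frac{Q}{\sigma^2}\,\max_{a^2Q\le P}\frac{(1+\Delta)(P-a^2Q)}{1+\Delta+P+(1-2a)Q}\right)+o(1).$$

### C. Linear Gaussian Channels with CSI of Any Accuracy

Consider (4) again, but now let $Y\in\mathbb R^m$ be the receiver's whole observation. Its state estimates, of any accuracy, are rows of $Y$. By the reduction in [1, Sec. II-C], this covers jointly Gaussian CSI at all three terminals, provided the resulting noise covariances are nonsingular. Here

$$C_0=\max_{K\succeq0,\ \operatorname{tr}K\le P}\frac12\log\det(I+A_rKA_r^T).$$

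Let $M=[A_r\ B_r]$. When $(X,S)$ has second-moment matrix $\Sigma$, let $\mathcal E(\Sigma)$ be the error matrix of its best linear estimate from $Z$. Put

$$\Psi(\Sigma,\theta)=\frac12\log\det\big(I+\theta M\mathcal E(\Sigma)M^T\big).$$

**Theorem 3.** *Consider (4) with $\bar Y=Y\in\mathbb R^m$, $S\sim\mathcal N(0,Q)$, $Q\succ0$, $A_r\ne0$ and any power $P>0$. Let*

$$\theta=\min\{1,C_0/m\},\qquad R^*=\max_{K\succeq0,\ \operatorname{tr}K\le P}\Psi\big(\operatorname{diag}(K,Q),\theta\big).$$

*Then*

$$R^*-2m\log2\;\le\; C\;\le\; R^*+\frac m2\log(16e).$$

The two margins are $2m$ bits and less than $2.73m$ bits. As in Theorem 1, the lack of a public channel acts like an increase in the receiver's noise, here by the factor $1/\theta$.

The upper bound $I(X,S;Y|Z)$ of [1] does not see this factor and can be arbitrarily loose. For instance, let $Y=(X+N_1,S+N_2)$, let $Z$ be pure noise, and let $Q=1/P\to\infty$. That bound diverges, while $R^*$ stays bounded.

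### D. Symmetric CSI

Now let all alphabets be finite, with no cost constraint, and let $\bar Y=(Y,S)$. Theorem 3 of [1] states that the capacity equals

$$R_1(p_S)=\max_{p(u,x|s)}\big[I(U;Y|S)-I(U;Z|S)+H(S|Z)\big],$$

and that causal CSI suffices to attain it. Both statements can fail.

**Theorem 4.** *For finite alphabets, the secret-key capacity with noncausal symmetric CSI is*

$$C_{\rm sym}=\sup_{p(u,v,x|s)}\big[I(U;Y|S,V)-I(U;Z|S,V)+H(S|Z,V)\big].\tag{6}$$

*This is the upper concave envelope of $R_1$, evaluated at $p_S$.*

**Proposition 2.** *For each integer $q\ge12$ there is a finite channel with three states for which $C_{\rm sym}=\log 2q$, while $R_1(p_S)$ and the capacity with causal CSI at the sender are both at most*

$$\log(q+3)+\tfrac23\log2<\log2q .$$

The last step of the converse in [1, Sec. VI-B] replaces $V$ by its best value. That step is invalid because conditioning on $V=v$ changes the law of the state.

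The formula $R_1$ remains correct if, in each state, one of the two outputs is less noisy than the other. The objective, optimized over $U$, is then concave in $p(s,x)$. In particular, Corollary 1 of [1] stands.

## IV. Secret Key Generation with Accurate Receiver CSI

### A. A Coding Lemma

The following is the key-rate bound of [9, Thm. 1]. We need it for general alphabets with a cost constraint, so we include the soft-covering argument [18].

**Lemma 1.** *Let $S$ have the given law, let $V$ be a function of $U$, and let $U\to(X,S)\to(\bar Y,Z)$. Suppose that $E\,c(X)\le P$ and $I(U;S)<I(U;\bar Y)<\infty$. Then*

$$C\ge I(U;\bar Y)-\max\{I(V;S),I(V;\bar Y)\}-I(U;Z|V).$$

*Proof.* We may assume that the right side is positive. For small $\alpha>0$ put

$$\begin{aligned}R_v&=\max\{I(V;S),I(V;\bar Y)\}+2\alpha,&R_e&=I(U;Z|V)+2\alpha,\\R_t&=I(U;\bar Y)-2\alpha,&R&=R_t-R_v-R_e.\end{aligned}$$

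Take $\alpha$ small enough that $R>0$ and $R_t>I(U;S)+2\alpha$.

*1) Codebook generation.* Draw $e^{nR_v}$ i.i.d. words $V^n(j)$. For each $j$, draw words $U^n(j,k,l)$ independently from $p(u|v)$, for $k\le e^{nR}$ and $l\le e^{nR_e}$. The key is $k$. In an *ideal system*, the three indices are uniform, and $(S^n,X^n,\bar Y^n,Z^n)$ is generated memorylessly from the chosen word.

*2) Encoding.* The actual sender draws the indices and $X^n$ from their ideal conditional law given $S^n$. The total variation between the actual and ideal systems then equals that between their laws of $S^n$.

The ideal law of $S^n$ has a density with respect to $p_S^n$. It is the average of $e^{\imath(U^n;s^n)}$ over the codebook, where $\imath$ denotes information density. Keep only the terms for which

$$\imath(U^n;s^n)\le n(I(U;S)+\alpha)\quad\text{and}\quad\imath(V^n;s^n)\le n(I(V;S)+\alpha).$$

The discarded part has vanishing expected mass, by the law of large numbers. Terms with different $j$ are independent, and terms with the same $j$ are independent given $V^n(j)$. So the variance of the kept part is at most

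$$e^{n(I(U;S)+\alpha-R_t)}+e^{n(I(V;S)+\alpha-R_v)}\to0.$$

Hence the expected total variation vanishes, and it suffices to analyze the ideal system.

*3) Error probability.* We have $R_t<I(U;\bar Y)$ and $R+R_e<I(U;\bar Y|V)$. These are the usual conditions for threshold decoding of a superposition code, so the receiver recovers all three indices.

*4) Secrecy.* Since $R_e>I(U;Z|V)$, the same variance argument applies to the average over $l$, conditionally on $V^n(j)$. It shows that the law of $Z^n$ given $(j,k)$ approaches $\prod_i p(z_i|V_i(j))$ in expected total variation. This product does not depend on $k$.

Fix a codebook for which all these errors are small, and for which the event $\sum_i c(X_i)>n(P+\alpha)$ is unlikely. On that event send the zero-cost word instead. The key is still close in total variation to being uniform and independent of $Z^n$, so $H(\kappa|Z^n)\ge nR-o(n)$. Appending $\lceil n\alpha/P\rceil$ zero-cost channel uses restores the cost constraint. Let $\alpha\to0$. ∎

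### B. Achievability for Theorem 1

Fix an admissible law with $\Phi>-\infty$, and fix $0<r<I(U;Y|S)$. Define $\tau>0$ by

$$r=\frac d2\log(1+\tau^{-2}),\qquad\text{so that}\qquad\gamma(r)=-\frac d2\log(1+\tau^2).$$

Let $W=S+\tau\sigma N'$, with $N'$ an independent standard Gaussian vector. We apply Lemma 1 to $U'=(U,W)$ and $V$.

Each coordinate of $W-S_\sigma$ has variance $(1+\tau^2)\sigma^2$. Therefore

$$I(W;S|U,\bar Y)\le h(W-S_\sigma)-h(\tau\sigma N')=r.$$

By lower semicontinuity of mutual information, $I(U;\bar Y)\ge I(U;S)+I(U;Y|S)-o(1)$ as $\sigma\to0$. Since $W\to S\to(U,\bar Y)$,

$$\begin{aligned}I(U';\bar Y)&=I(U;\bar Y)+I(W;S|U)-I(W;S|U,\bar Y)\\&\ge I(U';S)+I(U;Y|S)-r-o(1).\end{aligned}$$

All these terms are finite, so the hypothesis of Lemma 1 holds for small $\sigma$. Also

$$I(U';S)\ge h(S)-h(S-W)=L(\sigma)-d\log\tau .$$

Since $d\log\tau+r=-\gamma(r)$, we obtain

$$I(U';\bar Y)\ge L(\sigma)+\gamma(r)+I(U;Y|S)-o(1).$$

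By data processing, $\max\{I(V;S),I(V;\bar Y)\}\le I(V;Y,S)$ and $I(U';Z|V)\le I(U,S;Z|V)$. The chain rule rewrites (2) as

$$\Phi=I(U;Y|S,V)-I(U,S;Z|V)-I(S;V).\tag{7}$$

Lemma 1 therefore gives $C(\sigma)\ge L(\sigma)+\Phi+\gamma(r)-o(1)$. Let $r\uparrow I(U;Y|S)$ and take the supremum over admissible laws. ∎

### C. Converse for Theorem 1

An encoder may let its input depend on details of $S^n$ at scale $\sigma$, for example by sending them in analog form. We therefore cannot assume that the channel and the estimates are used separately. Instead we split the state into a coarse part, which governs the channel, and a fine part, which we handle conditionally on the whole output $Y^n$.

Partition $\mathbb R^d$ into congruent cubes of diameter $\delta$, with $\delta$ small, and let $\hat S$ be the cube containing $S$. By (A1), $H(\hat S)<\infty$. Let $\omega=\omega(\delta)$ serve in (1) for both channels, and put

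$$\eta=h(S_\sigma)-h(S)+H(\hat S|S_\sigma)\ge0.$$

For fixed $\delta$ we have $\eta\to0$ as $\sigma\to0$. Indeed, lower semicontinuity gives $I(\hat S;S_\sigma)\to H(\hat S)$. Applied to the divergence from a Gaussian law, together with convergence of second moments, it also gives $h(S_\sigma)\to h(S)$.

Fix a sequence of codes of rate $R$. Then

$$n(R-3\varepsilon_n)\le\big[I(\kappa;Y^n,\hat S^n)-I(\kappa;Z^n)\big]+I(\kappa;S_\sigma^n|Y^n,\hat S^n).\tag{8}$$

Let $J$ be a uniform time index, and write $X,S,Y,Z,\hat S$ for the variables at time $J$.

*1) The coarse part.* Put

$$V=(J,Y^{J-1},\hat S^{J-1},Z_{J+1}^n),\qquad U=(\kappa,V).$$

Then $U\to(X,S)\to(Y,Z)$. Telescoping $I(\kappa;Y^i,\hat S^i,Z_{i+1}^n)$ over $i$, as in [19], gives

$$\begin{aligned}\tfrac1n\big[I(\kappa;Y^n,\hat S^n)-I(\kappa;Z^n)\big]&=I(U;Y,\hat S|V)-I(U;Z|V)\\&\le H(\hat S)-I(\hat S;V)+I(U;Y|\hat S,V)-I(U,\hat S;Z|V).\end{aligned}\tag{9}$$

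For the inequality, replace $U$ by $(U,\hat S)$. This raises the first term by $H(\hat S|U)$ and the second by no more.

*2) The fine part.* Let $\Theta=(\kappa,Y^n,\hat S^n)$. The noise $N^n$ is independent of $(\Theta,S^n)$. By the chain rule and memorylessness,

$$\begin{aligned}I(\Theta;S^n|S_\sigma^n)&\le H(\hat S^n|S_\sigma^n)+I(X^n,S^n;Y^n|\hat S^n)+H(\kappa|Y^n,S_\sigma^n)\\&\le n\big[H(\hat S|S_\sigma)+I(X,S;Y|\hat S)+\varepsilon_n\big].\end{aligned}\tag{10}$$

This is finite, by (12) below. Put

$$a=\frac{h(S^n|\Theta)}{nd},\qquad b=\frac{h(S_\sigma^n|\Theta)}{nd}.$$

The left side of (10) equals $I(\Theta;S^n)-I(\Theta;S_\sigma^n)=n[h(S)-h(S_\sigma)+d(b-a)]$. Hence

$$d(b-a)\le r:=I(X,S;Y|\hat S)+\eta+\varepsilon_n .$$

The conditional entropy power inequality [20] states that $e^{2b}\ge e^{2a}+2\pi e\sigma^2$. It follows that $2\pi e\sigma^2e^{-2b}\le1-e^{-2r/d}$, and so

$$\begin{aligned}\tfrac1nI(\kappa;S_\sigma^n|Y^n,\hat S^n)&\le h(S_\sigma|\hat S)-db\\&\le L(\sigma)-H(\hat S)+\eta+\gamma(r).\end{aligned}\tag{11}$$

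Here we used $h(S_\sigma|\hat S)=h(S)-H(\hat S)+\eta$. The terms $H(\hat S)$ in (9) and (11) cancel.

*3) Resampling the state.* Draw $S'$ from the law of $S$ given $\hat S$, conditionally independently of all other variables. Let $Y',Z'$ be the outputs for the input $(X,S')$. Then $S'$ has the law of $S$, $|S-S'|\le\delta$, and $I(U,X;S')\le H(\hat S)$. Thus $(S',U,V,X)$ is admissible. Call its value in (7) $\Phi'$.

In a mutual information involving only unprimed variables, $\hat S$ may be replaced by $S'$ without changing the value. Doing so and then applying (1) gives $I(\hat S;V)=I(S';V)$ and

$$\begin{aligned}I(U;Y|\hat S,V)&\le I(U;Y'|S',V)+\omega,\\I(U,\hat S;Z|V)&\ge I(U,S';Z'|V)-\omega,\\I(X,S;Y|\hat S)&\le I(X,S;Y'|S')+\omega=I(X;Y'|S')+\omega.\end{aligned}\tag{12}$$

Combining (8), (9), (11) and (12), with $\xi=\omega+\eta+\varepsilon_n$, we get

$$R\le L(\sigma)+\Phi'+\gamma\big(I(X;Y'|S')+\xi\big)+3\xi.\tag{13}$$

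*4) Passing to the limit.* Clearly $\Gamma^-\le\Gamma^+\le C_0$. To see that $\Gamma^->-\infty$, take an input law and a $\delta$ with $I(X;Y|S)>\omega$, and apply step 3 with $U=V=X$. Then (12) gives $I(X;Y'|S')>0$ and $\Phi'>-\infty$.

Choose $r_0>0$ with $r_0+\gamma(2r_0)\le\Gamma^+$. If $\xi\le r_0$, every admissible law satisfies

$$\Phi+\gamma\big(I(X;Y|S)+\xi\big)\le\Gamma^++\xi\,\gamma'(r_0).$$

When $I(X;Y|S)\le r_0$, this follows from $\Phi\le r_0$. Otherwise it follows from the concavity of $\gamma$. Insert this bound in (13), and let $n\to\infty$, then $\sigma\to0$, then $\delta\to0$. ∎

### D. Proof of Theorem 2

*(a)* Since $Z$ determines $X$,

$$I(U;Y|S,V)\le I(U;X|S,V)\le I(U;Z|S,V).$$

So $\Phi\le-I(S;Z)$, and $\Gamma^+$ is at most the right side of (3). If $I(S;Z)<\infty$, the choice $U=V=X$ is admissible and gives the bracket in (3) as a lower bound on $\Gamma^-$.

*(b)* For any admissible law,

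$$\begin{aligned}I(U;Y|S,V)-I(U;Z|S,V)={}&\big[I(X;Y|S,V)-I(X;Z|S,V)\big]\\&-\big[I(X;Y|S,U)-I(X;Z|S,U)\big].\end{aligned}$$

All terms are at most $C_0$, and the last bracket is nonnegative. Replacing $U$ by $(V,X)$ therefore preserves admissibility and does not decrease $\Phi$. It also makes $I(U;Y|S)=I(X;Y|S)$.

*(c)* We use the secrecy capacity of the multi-antenna wiretap channel under a covariance constraint [21], in its single-letter form. If $E\tilde X\tilde X^T\preceq K$ and the noises are independent of $(\tilde U,\tilde V,\tilde X)$, then

$$I(\tilde U;A_r\tilde X+N_r|\tilde V)-I(\tilde U;A_e\tilde X+N_e|\tilde V)\le\max_{0\preceq K_1\preceq K}\frac12\log\frac{\det(I+A_rK_1A_r^T)}{\det(I+A_eK_1A_e^T)}.\tag{14}$$

The left side is an achievable secrecy rate [19], and the right side is the capacity.

*Upper bound.* Given an admissible law, write $X=FS+\tilde X$ with $E\tilde XS^T=0$, and let $K=E\tilde X\tilde X^T$. Then $\operatorname{tr}(K+FQF^T)\le P$. We bound the three contributions to $\Gamma^+$.

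- By (14) with $\tilde U=U$ and $\tilde V=(S,V)$, the difference $I(U;Y|S,V)-I(U;Z|S,V)$ is at most the first term of (5) for some $K_1$.
- We have $I(S;V,Z)\ge h(S)-h(S|Z)$. Since $S$ is Gaussian, bounding $h(S|Z)$ through the linear estimation error shows that $-I(S;V,Z)$ is at most the second term of (5), including its sign.
- Finally, $I(X;Y|S)\le\frac12\log\det(I+A_rKA_r^T)$.

So $\Gamma^+$ is at most (5).

*Lower bound.* By continuity it suffices to treat $K_1\succ0$ and $K-K_1\succ0$. Take $X_0\sim\mathcal N(0,K-K_1)$ and $X_1\sim\mathcal N(0,K_1)$, independent of each other and of $S$. Set

$$X=FS+X_0+X_1,\qquad Z_0=A_e(X_0+X_1)+N_e=Z-DS.$$

Let $\Lambda Z_0=E[X_0|Z_0]$, and choose

$$V=X_0+\Lambda DS,\qquad U=(V,X).$$

Given $S$, the vector $U$ is a nonsingular Gaussian, so this law is admissible. The difference $V-\Lambda Z=X_0-\Lambda Z_0$ is independent of $(Z_0,S)$, and hence of $(Z,S)$. Therefore $I(S;V,Z)=I(S;Z)$, which gives the second term of (5).

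Conditioning on $(S,V)$ is the same as conditioning on $(S,X_0)$, which gives the first term. Finally $I(U;Y|S)=I(X;Y|S)$ gives the third. So $\Gamma^-$ is at least (5). ∎

### E. Proof of Proposition 1

In case 1, couple $O$ and $O'$ so that they differ with probability tending to zero with $\delta$. Then (1) holds with error at most $H(O|O')$, which vanishes uniformly by Fano's inequality. Case 3 follows from the chain rule, applying (1) to $O_2$ with $(\Theta_2,O_1)$ in place of $\Theta_2$.

In case 2, let $T,T'\in\mathbb R^m$ be the noiseless outputs. Then $E|T-T'|^2\le\beta^2$ for some positive $\beta=\beta(\delta)\to0$. Take independent Gaussian noises $N_1,N_2,N_3$ with variances $1-\beta,\beta,\beta$ per coordinate. Put

$$O_1=T'+N_1,\qquad O_2=T-T'+N_2.$$

We may realize $O=O_1+O_2$ and $O'=O_1+N_3$. Then

$$\begin{aligned}I(\Theta_1;O|\Theta_2)-I(\Theta_1;O'|\Theta_2)&\le I(\Theta_1;O_1|O',\Theta_2)+I(\Theta_1;O_2|O_1,\Theta_2)\\&\le\big[h(N_3)-h(N_1|N_1+N_3)\big]+\big[h(O_2)-h(N_2)\big]\\&\le-\frac m2\log(1-\beta)+\frac\beta2 .\end{aligned}$$

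This tends to zero with $\delta$. ∎

## V. Gaussian Case

We may take $N_r$ and $N_e$ independent. The matrix $\mathcal E(\Sigma)$ is monotone in $\Sigma$, and $\mathcal E(\beta\Sigma)\preceq\beta\mathcal E(\Sigma)$ for $\beta\ge1$. Both facts follow by using the same linear estimator for the two inputs being compared. Hence $\Psi$ is monotone in both arguments, and

$$\Psi(\beta\Sigma,\alpha\theta)\le\Psi(\Sigma,\theta)+\frac m2\log(\alpha\beta),\qquad\alpha,\beta\ge1.\tag{15}$$

### A. Achievability for Theorem 3

Let $K^*$ attain $R^*$ and let $K_0$ attain $C_0$. Send $X=X_1+X_2$, where $X_1\sim\mathcal N(0,K^*/2)$ and $X_2\sim\mathcal N(0,K_0/2)$ are independent of each other and of $S$.

Write $W=A_rX_2$ and $T=A_rX_1+B_rS$, so that $Y=W+T+N_r$. Rotate the receiver's coordinates so that the $W_j$ are independent, with variances $p_j$. Then $C_0=\frac12\sum_j\log(1+2p_j)$.

Put $\lambda_j=p_j/(1+p_j)$ and $\theta_0=\theta/2$. With fresh standard Gaussian noises, let $U=(U_1,U_2)$, where

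$$U_1=\sqrt{\theta_0}\,(W+T)+N_1,\qquad U_{2,j}=W_j+\lambda_jT_j+\sqrt{\lambda_j}\,N_{2,j}.$$

The second component is used only for those $j$ with $p_j>0$. The first component supplies the key. The second is a noisy dirty-paper codeword that pays for reconciling it.

Let $h_0=h(U|X_1,X_2,S)$. Each coordinate of $U_1-\sqrt{\theta_0}\,Y$ has variance $1+\theta_0$, and $U_{2,j}-\lambda_jY_j$ has variance $2\lambda_j$. With sums over $p_j>0$, we therefore have

$$h(U|Y)-h_0\le\frac m2\log(1+\theta_0)+\sum_j\frac12\log2\le m\log2.\tag{16}$$

Also $h(U|S)\ge h(U_2|X_1,S)+h(N_1)$, which gives

$$h(U|S)-h_0\ge\sum_j\frac12\log\frac{p_j+\lambda_j}{\lambda_j}=\sum_j\frac12\log(2+p_j).$$

Subtracting, and using $1+2p\le(1+p/2)^4$, we obtain

$$I(U;Y)-I(U;S)\ge\frac{C_0}4-\frac m2\log(1+\theta_0)>\frac{C_0-m\theta}4\ge0.$$

Lemma 1 with constant $V$, together with (16), now yields

$$C\ge h(U|Z)-h(U|Y)\ge I(U_1;X_1,X_2,S|Z)-m\log2 .$$

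The mutual information on the right is $\Psi(\Sigma,\theta/2)$, where the covariance $\Sigma$ of $(X,S)$ satisfies $\Sigma\succeq\frac12\operatorname{diag}(K^*,Q)$. By (15) it is at least $R^*-m\log2$. ∎

### B. Converse for Theorem 3

The main step shows that, when $C_0$ is small, a much noisier receiver would still know most of the key.

**Lemma 2.** *Let $0<t<1$ and $O=Y+\tilde N$, where $\tilde N\sim\mathcal N(0,\nu I)$ is independent noise and $\nu=(1-t)/t$. Every sequence of codes satisfies*

$$\limsup_n\frac1nH(\kappa|O^n)\le\frac{4C_0}t .$$

*Proof.* We use Nelson's hypercontractive inequality [22] in its entropic form [23]. If $\mu$ is a Gaussian law of a pair of vectors whose canonical correlations are at most $\rho$, then every law $\pi$ of the pair satisfies

$$D(\pi_1\|\mu_1)+D(\pi_2\|\mu_2)\le(1+\rho)\,D(\pi\|\mu),\tag{17}$$

where subscripts denote marginals.

Let $K=\frac1n\sum_iEX_iX_i^T$ and $I_X=I(X^n;Y^n|S^n)$. Define an i.i.d. reference law $\mu$ as follows. The state has its true law, $Y$ given $S$ is $\mathcal N(B_rS,\,I+A_rKA_r^T)$, and $O=Y+\tilde N$. The law $\pi$ induced by the code satisfies

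$$D(\pi_{S^nY^nO^n}\|\mu)=\frac n2\log\det(I+A_rKA_r^T)-I_X\le nC_0-I_X.\tag{18}$$

Under $\mu$,

$$\operatorname{Cov}(Y|O)\preceq\nu I,\qquad\operatorname{Cov}(Y|S,O)\succeq\frac{\nu}{1+\nu}I=t\nu I.$$

So, given $O^n$, the canonical correlations of $S^n$ and $Y^n$ are at most $\rho=\sqrt{1-t}$.

Apply (17) to $\pi_{S^nY^n|\kappa,O^n}$ and $\mu_{S^nY^n|O^n}$, and average over $(\kappa,O^n)$. Write $H_n=H(\kappa|O^n)$. The three averaged divergences are bounded as follows.

- The joint divergence is at most $I(\kappa;S^n,Y^n|O^n)$ plus the left side of (18), hence at most $H_n+nC_0-I_X$.
- The divergence for $Y^n$ is at least $I(\kappa;Y^n|O^n)\ge H_n-n\varepsilon_n$.
- The divergence for $S^n$ is at least $I(\kappa;S^n|O^n)\ge H_n-H(\kappa|S^n)\ge H_n-I_X-n\varepsilon_n$.

Substituting in (17) and using $I_X\ge0$ gives

$$(1-\rho)H_n\le(1+\rho)nC_0+2n\varepsilon_n .$$

Finally, $(1+\rho)/(1-\rho)=(1+\rho)^2/t\le4/t$. ∎

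To finish the converse, take $t=\min\{1,8C_0/m\}\le8\theta$, with $O=Y$ if $t=1$. Lemma 2, or Fano's inequality when $t=1$, gives $\frac1nH(\kappa|O^n)\le m/2+o(1)$.

Let $\Sigma$ be the time-averaged second-moment matrix of $(X,S)$. Then

$$\begin{aligned}n(R-2\varepsilon_n)&\le H(\kappa|Z^n)\le H(\kappa|O^n)+I(X^n,S^n;O^n|Z^n)\\&\le H(\kappa|O^n)+n\Psi(\Sigma,t).\end{aligned}$$

The last step bounds $h(O^n|Z^n)$ through the linear estimation error, noting that the total noise in $O$ has variance $1/t$. Since $\Sigma\preceq2\operatorname{diag}(K,Q)$, inequality (15) gives $\Psi(\Sigma,t)\le R^*+\frac m2\log16$. Adding $m/2$ proves the upper bound. ∎

## VI. Symmetric CSI

### A. Proof of Theorem 4

We may include $V$ in $U$. The objective in (6) is then $H(S)+\Phi$. The converse is (9) with $\hat S=S$, combined with (7) and

$$n(R-3\varepsilon_n)\le I(\kappa;Y^n,S^n)-I(\kappa;Z^n).$$

For achievability, suppose first that $I(U;Y|S)>0$. Apply Lemma 1 to $U'=(U,S)$, for which $I(U';\bar Y)=H(S)+I(U;Y|S)>I(U';S)$. The resulting rate is

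$$H(S)+I(U;Y|S)-I(V;Y,S)-I(U,S;Z|V)=H(S)+\Phi.$$

If $I(U;Y|S)=0$, then $H(S)+\Phi\le H(S|Z)$. This rate is achieved by drawing the input memorylessly from $p(x|s)$ and hashing $S^n$ [3].

Finally, given $V=v$, the objective in (6) is that of $R_1$ for the state law $p(s|v)$. The only constraint linking different values of $v$ is that these laws average to $p_S$. Hence (6) is the upper concave envelope of $R_1$. ∎

### B. Proof of Proposition 2

*1) The channel.* Let $S$ be uniform on $\mathbb Z_3$. The input is $X=(G,B)$, with $G\in\{1,2\}$ and $B\in\{1,\dots,q\}$. The eavesdropper sees $Z=S+G \bmod 3$.

The receiver sees three slots $Y=(Y^{(0)},Y^{(1)},Y^{(2)})$. Slot $Z$ contains $B$, and the other two contain independent uniform symbols from $\{1,\dots,q\}$. Thus the sender may write in any slot except slot $S$, and the eavesdropper learns which slot was used.

*2) Noncausal capacity.* In (6), take $G$ and $B$ uniform and independent of each other and of $S$. Let $V=S+G \bmod 3$ and $U=(V,B)$. The three terms are $\log q$, $0$ and $\log2$.

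Conversely, the objective in (6) is at most

$$I(U;Y|S,V,Z)+H(S|Z)\le\log q+\log2.$$

So $C_{\rm sym}=\log2q$.

*3) An entropy inequality.* For any law $p(z,b)$ of $(Z,B)$, the output has probabilities $q^{-2}\sum_zp(z,y^{(z)})$. Apply Jensen's inequality first to the two unused slots and then to $Z$:

$$\begin{aligned}-H(Y)&\le-2\log q+E\log\Big(p(Z)+\frac1q\Big)\\&=-2\log q-H(Z)+E\log\Big(1+\frac1{q\,p(Z)}\Big)\\&\le-2\log q-H(Z)+\log\Big(1+\frac3q\Big).\end{aligned}$$

Thus $H(Z)-H(Y)\le\log(q+3)-3\log q$.

Now let $\Theta\to(X^n,S^n)\to(Y^n,Z^n)$, where $\Theta$ includes $S^n$. Telescope $H(Y^i,Z_{i+1}^n|\Theta)$ over $i$, and apply the inequality conditionally on $(\Theta,Y^{i-1},Z_{i+1}^n)$. This gives

$$H(Z^n|\Theta)-H(Y^n|\Theta)\le n\log(q+3)-3n\log q.$$

Since $H(Y^n,S^n)\le n\log3+3n\log q$, it follows that

$$I(\Theta;Y^n,S^n)-I(\Theta;Z^n)\le n\log3+n\log(q+3)-H(Z^n).\tag{19}$$

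*4) Causal encoders.* Suppose that $X_i$ depends only on $S^i$ and private randomness. Then $S_i$ is independent of $Z^{i-1}$. Since $Z_i\ne S_i$, each value of $Z_i$ has conditional probability at most $2/3$ given $Z^{i-1}$. Such a law is majorized by $(\frac23,\frac13,0)$, so

$$H(Z^n)\ge n\big(\log3-\tfrac23\log2\big).$$

The right side of (19) is therefore at most $n\big(\log(q+3)+\frac23\log2\big)$.

For a causal code, take $\Theta=(\kappa,S^n)$. As in (9), the left side of (19) is at least

$$I(\kappa;Y^n,S^n)-I(\kappa;Z^n)\ge n(R-3\varepsilon_n).$$

This bounds the causal capacity.

For $R_1$, take $n=1$ and $\Theta=(U,S)$. Every one-letter input law is causal, and the left side of (19) is exactly the objective of $R_1$.

The common bound is less than $\log2q$ when $1+3/q<2^{1/3}$, which holds for $q\ge12$. ∎

## VII. Conclusions

When the receiver holds an accurate estimate of a continuous state, the secret-key capacity is governed by a single-letter tradeoff between wiretap coding, masking the state and reconciling the estimates. Under (A1)–(A3), we determined the capacity up to $o(1)$ for an eavesdropper that observes the input, for a more capable receiver, and for linear Gaussian channels. For linear Gaussian channels we also obtained a constant-gap characterization at every power and accuracy. For finite channels with symmetric CSI, the capacity is the concave envelope of the formula in [1], and attaining it can require noncausal state knowledge.

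Several questions remain. Outside the cases of Theorem 2, we have not located the constant term between $\Gamma^-$ and $\Gamma^+$. Theorems 1 and 2 assume that the sender knows the state exactly and that the eavesdropper's accuracy stays fixed as $\sigma\to0$. Proposition 2 also shows that the capacity with causal symmetric CSI is a separate problem from the noncausal one, and we have not solved it.
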